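# A Sharp Pilot Threshold between Efficient Detection and Low-Degree Hardness in Sparse Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind detection for sparse massive MIMO aims to replace channel training by a few reference symbols. We study how far this can be done at low computational cost. There are $K$ equal-power users and $M$ antennas, the angular channel is i.i.d. Bernoulli–Gaussian with $s\le K/2$ active users per beam on average, and the frame has length $O(K)$ and orthonormal rows. The noise variance $\sigma^2$ is bounded and may be zero. For $K^{1+\varepsilon}\le M\le s^2K^{-\varepsilon}$ and incoherent pilots, we prove a sharp transition at the pilot length
$$p_*=\sqrt{\tfrac{2}{27}}\;\frac{(1+\sigma^2)^2}{1-s/K}\;s\sqrt{\frac KM}.$$
For any fixed $\eta>0$, with $(1+\eta)p_*$ pilots an algorithm of cost $O(MK^2)$ recovers all users with vanishing error. With $(1-\eta)p_*$ pilots and uniformly random data, no polynomial of degree $K^\delta$, for a fixed $\delta>0$, recovers more than a vanishing fraction of any user's energy. No pilot design with equal leverage scores lowers this threshold by more than a factor of two. Exhaustive search needs only $O(\log K)$ pilots. The lower bound applies to low-degree polynomials, not to all polynomial-time algorithms.

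## I. Introduction

A base station that serves $K$ users normally spends about $K$ symbols of each coherence block on training. When the block length is comparable to $K$, this is a fixed fraction of the available resource. Sparsity of the channel in the angular domain offers a remedy. If about $s$ users are active in each beam, compressed channel estimation works with a pilot length of order $s$, up to logarithms [2]. Blind detection goes further and factorizes the received signal directly, keeping only $O(\log K)$ known symbols to identify the users and their phases [1], [3].

Xue, Shen, Lau, Zhang and Letaief [1] proposed a fast blind receiver that maximizes an $\ell_3$-norm over the Stiefel manifold, building on [4], [5]. Their recovery theorem concerns the global maximizer and requires about $Ks^{3/2}$ antennas. Their algorithm is only shown to approach stationarity. Later landscape results, such as [6], treat the population objective. Semi-blind receivers with short pilots perform much better in simulations [7], and Cramér–Rao bounds for semi-blind estimation are known [8]. These works leave a basic question open: *how many pilots does a computationally efficient receiver need?*

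The closest rigorous results have no pilots and hold up to logarithmic factors. Auddy and Yuan [9] showed that independent component analysis needs order $K$ samples statistically, but about $K^2$ samples for polynomials of degree $O(\log K)$ in the worst case. Mao and Wein [10] found the corresponding scale for one sparse vector planted in a Gaussian subspace. Low-degree estimation bounds were introduced in [11] and sharpened for planted low-rank models in [12], [13]. In our problem the signal has full rank $K$, and the interference seen by one user consists of the other non-Gaussian users. Mean-field equations have been proposed for such factorizations [14], but they were later argued to be inexact [15].

The contributions of this paper are as follows. All of them concern the model and the parameter range of Section II.

- **A lower bound with the exact constant:** With incoherent pilots shorter than $(1-\eta)p_*$ and uniformly random data, polynomials of degree $K^\delta$ fail, even without noise. For arbitrary pilots with equal leverage scores, they fail below $(1-\eta)p_*/2$. The proof uses an induction on the unitary group and a norm comparison that lets multiuser interference play the role of Gaussian noise.
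- **An algorithm that reaches the threshold:** With $(1+\eta)p_*$ incoherent pilots, a sum over ternary trees followed by a cubic iteration detects all users. For fixed $\eta$, its cost has the order of one iteration of [1].
- **A computational role for pilots:** Exhaustive search succeeds with $O(\log K)$ pilots, whereas $p_*\gg\sqrt K$. The additional pilots are therefore not needed for identifiability.

Section II gives the model, Section III the main results and Section IV the algorithm. Section V concludes. The proofs are in the Appendix.

*Notations:* Vectors are rows. $\|\cdot\|$ is the spectral norm of a matrix and the Euclidean norm of a vector or of a tensor of coefficients. Constants $c,C>0$ may depend on the fixed parameters, and limits are taken as $K\to\infty$.

## II. System Model

### A. Sparse Channel

We use the angular-domain model analyzed in [1], with equal received powers:
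$$Y=HX+Z\in\mathbb C^{M\times T},\qquad XX^H=I_K. \tag{1}$$
The entries of $H$ are independent. Each is $\mathcal{CN}(0,1/\theta)$ with probability $\theta$ and zero otherwise. The entries of $Z$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$. Put $s=\theta K$, and let $x_k$ be the $k$-th row of $X$.

Throughout, $\varepsilon\in(0,1/4)$ and $C_0$ are fixed, and
$$\theta\le\tfrac12,\qquad 0\le\sigma\le C_0,\qquad T\le C_0K,\qquad K^{1+\varepsilon}\le M\le s^2K^{-\varepsilon}. \tag{2}$$

### B. Pilot Design

The first $p$ columns of $X$ form a known matrix $P$. Let $\Pi$ be the orthogonal projector onto its column space. The diagonal entries of $\Pi$ are the *leverage scores* of the users. Define
$$\mu=\max_k\Pi_{kk},\qquad \chi=\mu^{-2}\max_k\sum_l|\Pi_{kl}|^3,$$
with $\chi=0$ if $P=0$. Since $|\Pi_{kl}|\le\mu$ and $\sum_l|\Pi_{kl}|^2=\Pi_{kk}$, we have $\chi\le1$. If the leverage scores are equal, then $\mu\le p/K$.

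**Definition 1** (Incoherent pilots). $P$ is *$\nu$-incoherent* if $P^HP=\varrho I_p$ with $1/C_0\le\varrho\le1$, $\Pi_{kk}=p/K$ for all $k$, and $|\Pi_{kl}|\le\nu p/K$ for $k\ne l$.

Such pilots satisfy $\chi\le\mu+\nu$. By Hoeffding's inequality, $p$ random columns of the DFT matrix give $\nu=O(\sqrt{\log K/p})$ with high probability.

### C. Data on the Stiefel Manifold

Our recovery results hold for every frame that satisfies (1) and begins with $P$. For the lower bound we assume $\|P\|\le1$ and $T\ge K+p$, and take the data uniformly at random:
$$X=[\,P,\ (I-PP^H)^{1/2}V\,], \tag{3}$$
where $V$ is uniform among $K\times(T-p)$ matrices with orthonormal rows.

## III. Problem Formulation and the Pilot Threshold

### A. Problem Formulation

**Definition 2** (Degree-$D$ receiver). A *degree-$D$ receiver* outputs estimates $\hat x_k$ whose entries are polynomials of degree at most $D$ in the entries of $Y$ and $\bar Y$. The coefficients may depend arbitrarily on $P$, $\theta$, $\sigma$ and the signal subspace $X^HX$.

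Failure of such polynomials at degree much larger than $\log K$ is a standard form of evidence for computational hardness [11]. It does not prove hardness, and exceptions to this heuristic are known [16].

Define the normalized kurtosis and the threshold by
$$\kappa=\frac{2(1-\theta)}{\theta(1+\sigma^2)^2},\qquad \mu_*=\sqrt{\frac{8K}{27\kappa^2M}},\qquad p_*=K\mu_*. \tag{4}$$
This is the value in the abstract. By (2), $cK^{1/2+\varepsilon/2}\le p_*\le CsK^{-\varepsilon/2}$.

The constant has a heuristic explanation, similar to message passing with side information in tensor PCA [17]. The pilots reveal a fraction $\mu$ of a user's energy. Given a fraction $t\mu$, fourth-order statistics should give the fraction $(1+\lambda t^3)\mu$, where $\lambda=\kappa^2M\mu^2/(2K)$. The equation $t=1+\lambda t^3$ has a positive root exactly when $\lambda\le4/27$, that is, when $\mu\le\mu_*$.

### B. Theoretical Analysis below the Threshold

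**Theorem 1** (Failure of low-degree receivers). *Assume (2) and (3). There is $\delta=\delta(\varepsilon,C_0)>0$ such that the following holds for every fixed $\eta>0$ and all large $K$. If*
$$\mu(1+\sqrt\chi)\le(1-\eta)\mu_*,$$
*then every receiver of degree $D\le K^\delta$ satisfies*
$$\mathbb E\|\hat x_k-x_k\|^2\ge1-3\mu_*\qquad\text{for all }k.$$

*Proof:* See Appendices A–C. ∎

*Remark 1.* The estimate $\hat x_k=0$ has error $1$, and $\mu_*\to0$. After adjusting $\eta$, the hypothesis holds for $K^{-\varepsilon}$-incoherent pilots with $p\le(1-\eta)p_*$. It holds for every design with equal leverage scores if $p\le(1-\eta)p_*/2$.

### C. Theoretical Analysis above the Threshold

**Theorem 2** (Efficient detection). *Assume (2) and fix $\eta\in(0,1/2]$. Let $P$ be $K^{-\varepsilon}$-incoherent with $p\ge(1+\eta)p_*$, and let $\theta,\sigma$ be known. For all large $K$ and every frame $X$, Algorithm 1 uses $O(MK^2)$ arithmetic operations and achieves*
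$$\max_k\|\hat x_k-x_k\|\le K^{-\varepsilon/5}$$
*with probability at least $1-1/K$.*

*Proof:* See Appendix D. ∎

*Remark 2.* No phase or permutation ambiguity remains. Together, Theorems 1 and 2 locate the transition for incoherent pilots at $(1+o(1))p_*$.

**Proposition 1** (Exhaustive search). *Assume (2), and let $\theta,\sigma$ be known. If $P$ is $\frac12$-incoherent, which is possible with $p=O(\log K)$, then an algorithm running in time $e^{O(K)}$ achieves the error and probability bounds of Theorem 2.*

*Proof:* See Appendix E. ∎

## IV. A Low-Complexity Algorithm That Reaches the Threshold

### A. Derivation

Let $y$ be a row of $Y/\sqrt{1+\sigma^2}$. Its covariance is
$$\Sigma=\mathbb E\,y^Hy=\frac{R+\sigma^2I}{1+\sigma^2},\qquad R=X^HX.$$
Write $\rho_l(u)=ux_l^H$. For vectors $u_1,u_2,u_3$, put $z_i=u_iy^H$ and
$$\psi=z_1z_2\bar z_3-(u_1\Sigma u_3^H)z_2-(u_2\Sigma u_3^H)z_1.$$
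The moment–cumulant formula gives
$$\mathbb E[\psi y]=\kappa\sum_l\rho_l(u_1)\rho_l(u_2)\overline{\rho_l(u_3)}\,x_l. \tag{5}$$
A batch $b$ of $m$ rows defines the map
$$\mathcal V_b(u_1,u_2,u_3)=\frac1{\kappa\mu^2m}\sum_{y\in b}\psi\,yR. \tag{6}$$

A *labeled tree* is an ordered ternary tree whose internal vertices carry distinct batch labels. We evaluate it by putting a pilot-derived seed at each leaf and applying $\mathcal V_b$ at the vertex labeled $b$. The signals of different trees add coherently, while their noise terms are almost orthogonal. The number of tree shapes with $r$ internal vertices is
$$N_r=\frac1{2r+1}\binom{3r}{r}\ge c\,r^{-3/2}(27/4)^r.$$
The use of distinct labels is in the spirit of the self-avoiding estimators of [18]. The final refinement is the kurtosis iteration of [19] on fresh rows.

**Algorithm 1.** The constants $r$ and $C_1$ depend on $\eta$ and $C_0$, and $B=r^2$.

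1. Split the rows into disjoint sets:
   - $B$ main batches of $m=\lfloor(1-\eta/2)M/B\rfloor$ rows;
   - $B+1$ auxiliary batches of $\lfloor\eta M/(4B+4)\rfloor$ rows;
   - refinement batches of $m_i=\lfloor\eta M2^{-i-3}\rfloor$ pairs of rows, for $1\le i\le I=\lceil2\log_2\log K\rceil$.
2. For $0\le b\le B$, let $\hat\Sigma_b$ be the sample covariance of auxiliary batch $b$, and let $\hat R_b=(1+\sigma^2)\hat\Sigma_b-\sigma^2I$. Use these in place of $\Sigma,R$ in $\mathcal V_b$.
3. For user $k$, put $u_0=\varrho^{-1}[P_{k,:},0]$. If $p\ge C_1p_*$, set $v=u_0$. Otherwise let $v$ be the sum of the values of all labeled trees with $r$ internal vertices and seed $u_0\hat R_0$. Normalize $v$.
4. For $i=1,\dots,I$, compute over the pairs $(y,y')$ of refinement batch $i$
$$\Psi(v)=\frac1{m_i}\sum vy^H\big(|vy^H|^2-2|vy'^H|^2\big)\,y,$$
and set $v\leftarrow\Psi(v)/\|\Psi(v)\|$. Output $\hat x_k=v$.

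### B. Computational Complexity Analysis

The covariance estimates cost $O(MK^2)$. Each tree costs $O(MK)$ per user, as does the whole refinement. The number of trees does not depend on $K$, so the total is $O(MK^2)$. The hidden constant grows very quickly as $\eta\to0$, and we make no claim about performance at practical sizes.

## V. Conclusions

In the range (2), the pilot length that separates efficient detection from the failure of low-degree receivers is $p_*$ for incoherent pilots. It is smaller than the compressed-sensing scale $s$ by a factor of order $\sqrt{K/M}$, but far larger than the logarithmic overhead that suffices for exhaustive search. The lower bound does not cover finite-alphabet data, unequal powers or off-grid paths. It also remains open whether coherent pilots can gain any part of the factor of two allowed by Theorem 1.

## Appendix

### A. Proof of Theorem 1

*1) Reduction.* We may assume $\eta\le1/2$ and $D\ge2$. The proof uses only the inequalities $\Pi_{ll}\le\mu$ and $\sum_{l'}|\Pi_{ll'}|^3\le\chi\mu^2$. If $\mu<\mu_*/4$, we therefore replace $(\mu,\chi)$ by $(\mu_*/4,1)$. Then $\mu\asymp\theta\sqrt{K/M}$. With $\zeta=K^{-\varepsilon/10}$, (2) gives
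$$\mu\le\mu/\theta\le\zeta^4,\qquad K\mu^2\ge\zeta^{-4},\qquad M\mu^2\le C\theta^2K. \tag{7}$$
Choose $\delta$ so that $D^C\zeta\to0$ for the finitely many exponents $C$ that occur below.

Let $Q$ be Haar distributed on $\{Q\in U(K):Q\Pi=\Pi\}$. By (3), we may write $X=QX_0$ with $X_0$ independent of $Q$. Then $X^HX=X_0^HX_0$. Condition on $X_0$ and on the pure noise $Y(I-X_0^HX_0)$. The receiver becomes a polynomial in
$$S=YX_0^H/\sqrt{1+\sigma^2}=\tilde HQ,$$
where $\tilde H$ is independent of $Q$ and has i.i.d. entries.

Each entry of $\tilde H$ is $\mathcal{CN}(0,v)$ with a random variance $v$. This variance equals $(\theta^{-1}+\sigma^2)/(1+\sigma^2)$ with probability $\theta$, and $\sigma^2/(1+\sigma^2)$ otherwise. Since $\mathbb Ev=1$ and $\theta v\le1$, we have $\mathbb E(\theta v)^d\le\theta$ for $d\ge1$. Consequently
$$\log\mathbb Ee^{vx}=\sum_{d\ge1}\gamma_dx^d,\qquad\gamma_1=1,\quad\gamma_2=\kappa/4,\quad|\gamma_d|\le2^d\theta^{1-d}. \tag{8}$$

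Let $n=K-\operatorname{rank}P\ge(1-\mu)K$. After a fixed unitary change of column coordinates, the rows of $Q$ are $q_l=(a_l,q_l^\perp)$. The *pilot part* $a_l$ is deterministic. The *data parts* $q_l^\perp\in\mathbb C^n$ have a joint law that is invariant under $U(n)$. They satisfy
$$a_la_{l'}^H=\Pi_{ll'},\qquad q_l^\perp(q_{l'}^\perp)^H=\delta_{ll'}-\Pi_{ll'}.$$
Let $F_*$ be the $L^2$ projection of $q_k^\perp$ onto polynomials in $(S,\bar S)$ of degree at most $D$. The receiver's error is at least $1-\mu-\mathbb E\|F_*\|^2$. It suffices to prove $\mathbb E\|F_*\|^2\le2\mu$.

*2) An auxiliary norm.* Let $\mathcal F$ be the space of polynomials in $2MK$ independent variables $w_{ma},\bar w_{ma}$. Give it the Fock inner product, in which monomials are orthogonal and $\|w^\alpha\|^2=\alpha!$. Multiplication by a variable is adjoint to differentiation in it. In degree at most $D$, we have $\|\nabla^jf\|^2\le D^j\|f\|^2$.

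For a tensor-valued polynomial $F$, put
$$[F]=\|\mathbb EF(S+w)\|_{\mathcal F}.$$
The map $F\mapsto\mathbb EF(S+w)$ commutes with derivatives. The dual of this norm is the cumulant sum used in [11].

*3) Forests.* We need a family of functions of $Q$ that is closed under integration by parts.

A *leg* of user $l$ is one of the vectors $a_l,\bar a_l$ (pilot legs) or $q_l^\perp,\bar q_l^\perp$ (data legs). A *star* is a tensor product, possibly empty, of legs of one user. A *forest* is a collection of stars arranged in rooted trees, with the following rules.

- Each child is attached to its own pilot leg of its parent. That leg is replaced by the scalar $\Pi_{ll'}$, conjugated if the leg is, where $l,l'$ are the users of the parent and the child. The index $l'$ is summed over. The leg still counts as a pilot leg of the parent.
- All other legs are *open*.
- At most one top star is *pinned* to user $k$. The users of the other top stars are free indices.

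If $F$ has one index for each open leg, define
$$\mathcal TF=\mathbb E\big[F(S+w)\cdot(\text{forest})\big].$$
This is an $\mathcal F$-valued array in the free indices. Any further indices of $F$ are carried along.

The *weight* $W$ of the forest is the product of a factor $\mu$ for each pilot leg, a factor $\mu/2$ for each data leg, and a factor $g(j)$ for each unpinned star with $j$ legs, where
$$g(0)=K,\quad g(1)=\frac1{\zeta\mu},\quad g(2)=\frac1{\zeta\mu^2},\quad g(j)=\begin{cases}(\chi+\zeta)/\mu,&j\ge3\text{ odd},\\ \zeta/\mu^2,&j\ge4\text{ even}.\end{cases}$$

**Lemma 1** (Forest bound). *If $\deg F\le D$, and $\deg F$ plus the number of legs is at most $3D$, then $\|\mathcal TF\|^2\le W[F]^2$.*

**Lemma 2** (Norm comparison). *Let $F$ be a $\mathbb C^n$-valued polynomial of degree at most $D$ that is equivariant under $U(n)$ acting on the data coordinates. Then $[F]^2\le4\,\mathbb E\|F(S)\|^2$.*

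*4) Conclusion.* The projection $F_*$ is unique, hence equivariant. Apply Lemma 1 to a pinned star with one data leg, and keep the constant term in $w$. With Lemma 2, this gives
$$\mathbb E\|F_*\|^2=\mathbb E[\bar F_*\cdot q_k^\perp]\le\sqrt{\mu/2}\,[F_*]\le\sqrt{2\mu\,\mathbb E\|F_*\|^2}.$$
Thus $\mathbb E\|F_*\|^2\le2\mu$. ∎

### B. Proof of Lemma 1

*1) Derivative bounds.* Let $\partial_m,\bar\partial_m$ be the gradients in row $m$, and let $f\in\mathcal F$ have degree at most $D$. By Cauchy–Schwarz, for any pattern of conjugations,
$$\Big\|\sum_m\partial_m^{\otimes j}f\Big\|^2\le MD^j\|f\|^2. \tag{9}$$
Contracting one derivative index with a data index of $f$ multiplies this bound by at most $n$. In one case we need the exact constant:
$$\Big\|\sum_m\sum_{a\text{ data}}\bar\partial_{ma}\,(\partial_m\otimes\partial_m\otimes\bar\partial_m)f_a\Big\|^2\le(2+o(1))Mn\|f\|^2. \tag{10}$$

To prove (10), apply the adjoint operator to a tensor $G$ and expand the squared norm. Move the four derivatives past the four multiplications. This produces one term for each partial matching between them. Each term is an inner product of two derivative tensors of $G$ with permuted indices. It has an additional factor $n$ if the two occurrences of $a$ are matched together.

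The four complete matchings contribute at most $(2Mn+2M)\|G\|^2$. The empty matching contributes at most $MD^4\|G\|^2$, by (9). Every other matching identifies the two row indices and leaves $j\in\{1,2,3\}$ derivatives. It contributes at most $n\sum_m\|\partial_m^{\otimes j}G\|^2\le nD^3\|G\|^2$. This proves (10).

*2) Forests without data legs.* In this case $\mathcal TF$ is a deterministic linear map applied to $\mathbb EF(S+w)$.

A pinned star with $j$ legs has squared norm at most $\mu^j$. An unpinned star maps its leg indices to $\ell^2(\{1,\dots,K\})$. Its Gram matrix has entries of modulus $|\Pi_{ll'}|^j$. Its squared operator norm is thus at most $K$, $1$, $\mu$ and $\chi\mu^{j-1}$ for $j=0$, $1$, $2$ and $j\ge3$, respectively. Each of these is at most $\mu^jg(j)$.

A child's output enters its parent's leg through the map $(c_l)\mapsto\sum_lc_l\bar a_l$, or its conjugate, which has norm at most one. Multiplying the operator norms proves the claim.

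*3) Integration by parts.* We induct on the degree of $F$, and then on the number of data legs. Pick a data leg $q_{la}$; the conjugate case is symmetric. By (8),
$$\mathbb E[F(S+w)\mid Q]=(e^{\mathcal C}F)(w),\qquad\mathcal C=\sum_{m,l'}\sum_d\gamma_d(\mathsf x\mathsf y)^d,$$
where $\mathsf x=q_{l'}\cdot\partial_m$ and $\mathsf y=\bar q_{l'}\cdot\bar\partial_m$. The term $d=1$ does not depend on $Q$.

For data coordinates $a,b$, the complexified generators of $U(n)$ act by
$$\mathcal L_{ab}q_{l'c}=\delta_{bc}q_{l'a},\qquad\mathcal L_{ab}\bar q_{l'c}=-\delta_{ac}\bar q_{l'b}.$$
Let $\Phi_a$ be the product of $e^{\mathcal C}F_a$ and the remaining legs. Haar invariance gives $\mathbb E\,\mathcal L_{ab}(q_{lb}\Phi_a)=0$. Summing yields the Schwinger–Dyson identity (cf. [20])
$$\mathbb E\sum_aq_{la}\Phi_a=-\frac1n\,\mathbb E\sum_{a,b}q_{lb}\,\mathcal L_{ab}\Phi_a. \tag{11}$$
We bound the terms on the right by induction. The *cost* of a term is the resulting bound on its squared norm, divided by $W[F]^2$.

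*(a) The generator acts on an unconjugated data leg.* This exchanges two indices of $F$ and leaves the forest unchanged. There are at most $3D$ such terms, each with coefficient $1/n$. We absorb them into the left side when we take the supremum over $[F]\le1$.

*(b) The generator acts on a conjugated data leg of user $l'$.* The two legs disappear and the factor $(\delta_{ll'}-\Pi_{ll'})/n$ appears. The polynomial $F$ is replaced by a partial trace, whose squared norm is at most $n[F]^2$.

For the part with $\Pi_{ll'}$, restore the two legs as pilot legs and tensor $F$ with the identity on the pilot space. That space has dimension at most $\mu K$, so the cost is $O(\mu)$.

For the part with $\delta_{ll'}$, suppose first that the legs lie in one star, or in two top stars, which then merge. The cost is $O(1/(K\mu^2))$ times the ratio of the new to the old $g$-factors. This ratio is at most $\zeta K\mu^2$ if an empty unpinned star results, and at most $\zeta^{-3}$ otherwise. By (7), the cost is $O(\zeta)$.

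In the remaining case, one of the two stars has a parent and is at least as deep as the other. Detach it by writing its edge as the contraction of two open pilot legs. This adds one pilot leg and tensors $F$ with the identity, which contributes a factor at most $\mu\cdot\mu K$. Merge it into the other star, so that the result is again a forest. If the stars had $j$ and $j'$ legs, the cost is
$$O\!\left(\frac{g(j+j'-1)}{g(j)g(j')}\right)=O(\mu\zeta^{-3})=O(\zeta).$$
If the other star is pinned, the cost is $O(1/g(j))=O(\zeta)$.

*(c) The generator acts on $e^{\mathcal C}$.* For each $d\ge2$, the chosen leg is replaced by the operator
$$\frac{d\gamma_d}{n}\sum_{m,l'}\Big[(\delta_{ll'}-\Pi_{ll'})\,\bar\partial_{ma}\,\mathsf x^d\mathsf y^{d-1}-q_{l'a}\,(q_l^\perp\cdot\partial_m)\,\mathsf x^{d-1}\mathsf y^d\Big] \tag{12}$$
applied to $F_a$. The degree drops by $2d$, and at most $2d$ legs are added. Split each new leg into its pilot and data parts. These parts are orthogonal, so by Cauchy–Schwarz an unsplit leg may be given the weight $3\mu/2$.

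The part with $\delta_{ll'}$ replaces one data leg by $2d-1$ legs of the same star. This does not increase its $g$-factor. For $d=2$, (10) gives the cost
$$\Big(\frac\kappa{2n}\Big)^2(2+o(1))Mn\,\frac{(3\mu/2)^3}{\mu/2}=(1+o(1))\Big(\frac\mu{\mu_*}\Big)^2.$$

The part with $\Pi_{ll'}$ turns the data leg into a pilot leg and attaches a child with $2d-1$ legs. For $d=2$, its cost is the preceding one multiplied by $\mu g(3)=\chi+\zeta$.

For $d\ge3$, (7)–(9) bound the costs of both parts by $D^{Cd}(\mu/\theta)^{2d-4}$.

The last part of (12) restores the data leg and creates a new top star with $2d$ legs. Summing over its user index multiplies the squared norm by at most $K$. By (9), the cost is at most
$$\frac{d^2\gamma_d^2}{n^2}\,MD^{2d}\,K\,(3\mu/2)^{2d}\,\frac\zeta{\mu^2}\le D^{Cd}\zeta\,(\mu/\theta)^{2d-4}.$$

*4) Closing the induction.* Let $N$ be the supremum of $\|\mathcal TF\|/[F]$ for the given forest and degree bound. It is finite. Adding the square roots of the costs gives
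$$\Big(1-\frac{3D}n\Big)N\le\Big(\frac\mu{\mu_*}(1+\sqrt\chi)+o(1)\Big)\sqrt W\le(1-\eta+o(1))\sqrt W.$$
The $o(1)$ terms are uniform over all admissible forests. Hence $N\le\sqrt W$ for large $K$. ∎

### C. Proof of Lemma 2

*1) One channel coefficient.* Let $h$ be an entry of $\tilde H$. For $\alpha=(\alpha_1,\alpha_2)$, let $P_\alpha$ be $h^{\alpha_1}\bar h^{\alpha_2}$ minus its projection onto polynomials of lower degree. By circular symmetry, the $P_\alpha$ are mutually orthogonal.

Under $\mathcal{CN}(0,v)$, the least squared norm of a polynomial with this leading term is $\alpha!\,v^{|\alpha|}$. Averaging over $v$ gives
$$\mathbb E|P_\alpha|^2\ge\alpha!\,\mathbb Ev^{|\alpha|}\ge\max\{\alpha!,\ c^{|\alpha|}\theta^{1-|\alpha|}\}. \tag{13}$$
The linear map $\mathsf K:P_\alpha\mapsto w^\alpha$ is therefore a contraction from $L^2$ to the Fock space.

Let $\mathsf Af(w)=\mathbb Ef(h+w)$ and $\mathsf U=\mathsf K\mathsf A^{-1}$. Both $\mathsf K$ and $\mathsf A$ preserve leading terms and commute with phase rotations, and $\mathsf Kf(0)=\mathsf Af(0)=\mathbb Ef$. Hence
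$$\mathsf Uw^\beta=w^\beta+\sum_\alpha U_{\alpha\beta}w^\alpha,$$
where $\alpha\ne0$ and $\beta-\alpha=(e,e)$ with $e\ge1$. Call such pairs $(\alpha,\beta)$ *admissible*.

We have $\mathsf A=\mathbb Ee^{v\partial\bar\partial}$. Inverting this series and using $\mathbb E(\theta v)^d\le\theta$ gives $\mathbb E|\mathsf A^{-1}w^\beta|^2\le D^{C|\beta|}\theta^{1-|\beta|}$ for $1\le|\beta|\le D$. By Cauchy–Schwarz and (13),
$$|U_{\alpha\beta}|\le D^{C|\beta|}\theta^{-(|\beta|-|\alpha|)/2}. \tag{14}$$

Write $\mathsf U$ with all derivatives to the right of all multiplications. Its symbol in this ordering is $e^{-w\cdot\xi}\,\mathsf Ue^{w\cdot\xi}$. Taking the formal logarithm expresses the symbol as $\exp(\sum b_{\alpha\beta}w^\alpha\xi^\beta)$. The sum is over admissible pairs, and $b_{\alpha\beta}$ satisfies (14) with a larger $C$.

*2) All coefficients.* Take the tensor product over the entries of $\tilde H$, and change variables by $Q$, which is an isometry of $\mathcal F$. We obtain an operator $\mathsf U_Q$ with symbol
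$$\exp\Big(\sum_{m,l}\sum_{\alpha,\beta}b_{\alpha\beta}\,(w_m\cdot\bar q_l)^\alpha(q_l\cdot\xi_m)^\beta\Big). \tag{15}$$
Put $f_Q=\mathbb E[F(S+w)\mid Q]$. Since $\mathsf K$ is a contraction, Jensen's inequality gives
$$\|\mathbb E\,\mathsf U_Qf_Q\|^2\le\mathbb E\|F(S)\|^2.$$
Also $[F]=\|\mathbb Ef_Q\|$. It remains to prove
$$\|\mathbb E(\mathsf U_Q-I)f_Q\|\le\tfrac12[F]. \tag{16}$$
The vector in (16) is $U(n)$-invariant, so it suffices to pair it with invariant unit vectors $G$ of degree at most $D$.

*3) One term of the expansion.* Expand (15), and fix a term with admissible pairs $(\alpha_i,\beta_i)$, $1\le i\le t$, where $t\ge1$. Put $A=\sum|\alpha_i|$. For fixed rows $m_1,\dots,m_t$, move the multiplications onto $G$. This gives tensors
$$G'=\bigotimes_i\partial_{m_i}^{\otimes\alpha_i}G,\qquad F'=\bigotimes_i\partial_{m_i}^{\otimes\beta_i}F.$$
Summed over the rows, they satisfy $\sum\|G'\|^2\le D^A$ and $\sum[F']^2\le D^{\sum|\beta_i|}[F]^2$. Cauchy–Schwarz over the rows thus introduces no factor $M$.

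The term contains $t$ stars. Star $i$ has $|\beta_i|$ legs contracted with $F'$, and $|\alpha_i|\ge1$ legs contracted with $G'$. Call the latter *outputs*. Fix the pilot or data type of each output, and fix the Fock degree of $G'$. There are at most $2^A(D+1)$ choices.

Regard $G'$ as a tensor. It is $U(n)$-invariant. By the first fundamental theorem of invariant theory, it is a sum $\sum_\pi\delta_\pi\otimes G_\pi$ for each pattern of index types. Here $\pi$ runs over matchings of unconjugated with conjugated data indices, and $\delta_\pi$ is the corresponding product of Kronecker deltas. The Gram matrix of the normalized $\delta_\pi$ has off-diagonal row sums at most $\prod_{i\le D}(1+i/n)-1\le1/2$. Every subsum therefore has norm at most $2\|G'\|$.

Group the matchings by the partners of the data outputs. There are at most $(2D)^A$ groups. If a group prescribes $e$ pairs, removing their deltas leaves a tensor $G''$ with $\|G''\|^2\le4n^{-e}\|G'\|^2$. The outputs then have the following effects.

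- A pilot output contracts $G''$ with $a_l$ or $\bar a_l$.
- Two data outputs that are paired together give an entry of $I-\Pi$.
- Any other data output is contracted with a further derivative of $F'$, or with its value index. It becomes an open leg, and $[F']^2$ grows by a factor at most $D$.

The pairing is now the inner product of a deterministic array, indexed by the users of the $t$ stars, with an array of the form $\mathcal TF''$.

To bound the deterministic array, first give every output its own user index. Pilot outputs act isometrically. A pair of data outputs multiplies the squared norm by $\|I-\Pi\|_F^2=n$. Each other data output multiplies it by $K\le2n$. Every star has an output, so the actual array is a restriction of this one. Its squared norm is at most $4\cdot2^A\|G'\|^2$.

In $\mathcal TF''$, star $i$ has between $|\beta_i|\ge3$ and $2|\beta_i|$ legs. By Lemma 1, summed over leg types, its weight is at most
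$$C^{|\beta_i|}\mu^{\beta_i'},\qquad\beta_i'=2\lfloor(|\beta_i|-1)/2\rfloor.$$
Admissibility gives $\beta_i'\ge|\beta_i|-|\alpha_i|$ and $\beta_i'\ge|\beta_i|/2$. With (14), the whole term is at most
$$[F]\prod_{i=1}^t\big(D^C(\mu/\theta)^{1/4}\big)^{|\beta_i|}.$$
By (7), the sum over $t\ge1$ and all admissible pairs is $o(1)[F]$. This proves (16). ∎

### D. Proof of Theorem 2

Write $\xi\prec t$ if $\|\xi\|_{L^q}\le(Cq)^Ct$ for all $q\ge\log K$. Such bounds multiply. They imply $|\xi|\le t\log^CK$ with probability $1-K^{-10}$, for a larger $C$. Put $\Delta=K^{-\varepsilon/4}$ and
$$\omega(u)=\|u\|+\theta^{-1/2}\max_l|\rho_l(u)|.$$

We use the matrix Rosenthal inequality ([21, Theorem A.1], after symmetrization and dilation). For independent centered matrices $Z_i$ of size $O(K)$ and $q\ge\log K$, the $L^q$ norm of $\|\sum Z_i\|$ is at most
$$C\sqrt q\,\max\Big\{\big\|\textstyle\sum\mathbb EZ_iZ_i^H\big\|,\big\|\sum\mathbb EZ_i^HZ_i\big\|\Big\}^{1/2}+Cq\,\big\|\max_i\|Z_i\|\big\|_{L^q}.$$
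Variances are bounded by Hölder's inequality with exponent $\log K$: if $\xi\prec t$, $\mathbb E|\xi'|^2\le1$ and $\mathbb E|\xi'|^4\le K^C$, then $\mathbb E|\xi\xi'|^2\prec t^2$.

*1) Concentration.* Given the support of its channel row, $y$ is Gaussian. Its conditional covariance has norm at most $1/\theta$ and trace $\prec K$. Gaussian moment bounds, and Bernstein's inequality for the support, give for deterministic $u$ and $L$
$$\|y\|^2\prec K,\qquad uy^H\prec\omega(u),\qquad|yLy^H-\operatorname{tr}(L\Sigma)|+|yLy^{\mathsf T}|\prec\|L\|K/\sqrt s. \tag{17}$$

**Lemma 3** (Batch averages). *Take $m\in[K,M]$ independent copies of $(y,\phi,\phi')$, where the scalars satisfy $\mathbb E|\phi|^2,\mathbb E|\phi'|^2\prec1$ and $\phi,\phi'\prec\theta^{-1/2}$. Let $N$ and $N'$ be the centered averages of $\phi y$ and $\phi'y$. Then*
$$\|N\|\prec\sqrt{K/m},\qquad Nu^H\prec\omega(u)/\sqrt m, \tag{18}$$
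$$\Big|NLN'^H-\frac{\mathbb E[\phi\bar\phi']\operatorname{tr}(L\Sigma)}m\Big|+|NLN'^{\mathsf T}|\prec\frac{\|L\|K}{m\sqrt s}. \tag{19}$$

*Proof:* Rosenthal's inequality and (17) give (18), since $m\ge1/\theta$.

For (19), expand the double sum. Decouple the off-diagonal part by a random bipartition of the rows, and apply (18) twice. This gives $\|L\|\sqrt{K/m}/\sqrt{\theta m}$, which is the stated bound.

On the diagonal, centering contributes $\prec\|L\|/m$, because $\|\mathbb E\phi y\|\prec1$. For the rest, use (17) and the fact that the average of $\phi\bar\phi'$ differs from its mean by $\prec(\theta m)^{-1/2}\le s^{-1/2}$. ∎

*2) Signal of a tree.* Suppose $p<C_1p_*$, so that $\kappa\mu\asymp\sqrt{K/m}$. Then $\sqrt{\mu/\theta}$ and $(\mu s)^{-1/2}$ are $O(\Delta)$.

First use the exact $\Sigma$ and $R$. The seed $v_0=u_0R$ has $\rho_l(v_0)=\Pi_{kl}$ and $\|v_0\|^2=\mu$. Let $\mathcal N_b=\mathcal V_b-\mathbb E\mathcal V_b$. For inputs independent of batch $b$, (17) and (18) give
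$$\|\mathcal N_b\|\prec\frac{\prod_i\omega(u_i)}\mu,\qquad\mathcal N_bu^H\prec\frac{\|u\|\prod_i\omega(u_i)}{\mu\sqrt s}. \tag{20}$$

Let $v_\tau$ be the value of a labeled tree $\tau$. Let $n_\tau$ be its value when every $\mathcal V_b$ is replaced by $\mathcal N_b$. Labels are distinct, so (5) and (20) apply at every vertex. Induction gives
$$\rho_k(v_\tau)-\mu\prec\Delta\mu,\qquad\rho_l(v_\tau)\prec\Delta\mu\ \ (l\ne k),\qquad\|v_\tau-n_\tau\|\prec\Delta\sqrt\mu. \tag{21}$$
It also shows that $v_\tau$ and $n_\tau$ have norms $\prec\sqrt\mu$ and overlaps $\prec\mu$. For the last bound in (21), the mean at a vertex has norm $\prec\mu+\Delta^2\sqrt\mu$. The noise terms are compared by multilinearity, using $\omega(v_\tau-n_\tau)\prec\Delta\sqrt\mu$ for the subtrees.

*3) Noise of two trees.* Let $\Lambda=\kappa^2mB\mu^2/(2K)$. Let $\iota(\tau,\tau')$ be the number of sets of internal vertices at which exchanging the first two children turns $\tau$ into $\tau'$. We claim that
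$$n_\tau n_{\tau'}^H-\mu\Big(\frac B{2\Lambda}\Big)^{|\tau|}\iota(\tau,\tau')\prec\Delta\mu, \tag{22}$$
where $|\tau|$ counts internal vertices. This is clear for two leaves. Otherwise, by symmetry, let $\tau$ have a root with label $b$. There are three cases.

*The label $b$ does not occur in $\tau'$.* Then (20) bounds the inner product by $\mu/\sqrt s$.

*The label $b$ is the root of $\tau'$.* Apply (19) with $L=R$. The main term is $K\,\mathbb E[\psi\bar\psi']/(\kappa^2\mu^4m)$. All inputs lie in the row space of $X$, where $\Sigma$ is the identity. Thus
$$\mathbb E[\psi\bar\psi']=\big[(u_1u_1'^H)(u_2u_2'^H)+(u_1u_2'^H)(u_2u_1'^H)\big](u_3'u_3^H)+\text{error}.$$
Each error term contains a cumulant of order $2d\ge4$. Such a cumulant is $\prec\mu^d(\mu/\theta)^{d-1}$, so the error is $\prec\Delta\mu^3$. The claim follows by induction.

*The label $b$ occurs below the root of $\tau'$.* Then $n_{\tau'}$ is the value at that vertex, possibly conjugated, multiplied by a matrix $L$ that is independent of batch $b$. This matrix is a product along the path to the root.

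Each factor of $L$ comes from fixing two inputs of some $\mathcal N_{b'}$. Up to conjugation and the factor $R$, it is $(\kappa\mu^2)^{-1}$ times a centered average of rank-one matrices. By (17), these have norm $\prec\mu K$ and matrix variance $\prec\mu^2K$. Rosenthal's inequality shows that each factor has norm $\prec1$.

The factor at the root uses a batch on which the other factors do not depend. The scalar Rosenthal inequality for this batch bounds the trace in (19) by $\prec(\kappa\mu^2)^{-1}\mu K/\sqrt m\asymp\sqrt K$. Hence (19) gives $n_\tau n_{\tau'}^H\prec\mu/\sqrt s$. This proves (22).

*4) Estimated covariance.* Put $\|u\|_*=\|u\|/\sqrt\mu+\max_l|\rho_l(u)|/\mu$. For inputs independent of the batch, (5) and (18) give $\|\mathcal V_b\|_*\prec\prod_i\|u_i\|_*$. This also holds before the final multiplication by $R$.

Each auxiliary batch has order $M$ rows. Applying (18) with $\phi$ proportional to $uy^H$ gives
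$$\|u(\hat R_b-R)\|_*\prec\Delta\|u\|_*,\qquad\frac{u(\hat\Sigma_b-\Sigma)u'^H}{\kappa\mu^2}\prec\Delta\|u\|_*\|u'\|_*$$
for vectors independent of that batch. Likewise, the batch average of $(uy^H)y$ has $*$-norm $\prec\|u\|_*$.

Using the estimates therefore changes a vertex map by $\prec\Delta\prod_i\|u_i\|_*$, and the seed by $\prec\Delta$, in the $*$-norm. By multilinearity, each $v_\tau$ changes by $\prec\Delta$ in this norm. So (21) also holds for the computed values.

*5) The sum over trees.* There are $J=N_rB(B-1)\cdots(B-r+1)\ge N_rB^r/2$ labeled trees, and $\sum_{\tau'}\iota(\tau,\tau')=2^r$. By (21) and (22), their sum has overlap $(1+o(1))J\mu$ with $x_k$. Its squared norm is $(1+o(1))J\mu(B/\Lambda)^r$.

For large $K$ we have $27\Lambda/4=(\mu/\mu_*)^2mB/M\ge1+\eta$. The normalized sum therefore satisfies
$$|\rho_k(v)|^2\ge c\,\mu\,r^{-3/2}(1+\eta)^r.$$
For any constant $A$, we can thus choose $r$ so that Step 3 gives
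$$|\rho_k(v)|\ge A\sqrt{\mu_*},\qquad|\arg\rho_k(v)|+\max_{l\ne k}\frac{|\rho_l(v)|}{|\rho_k(v)|}\le\Delta\log^CK. \tag{23}$$
If $p\ge C_1p_*$ with $C_1=C_0A^2$, the normalized $u_0$ already satisfies (23), since its overlap with $x_k$ is $\sqrt{\varrho\mu}$.

*6) Refinement.* Condition on the current unit vector $v$. Let $a=|\rho_k(v)|\ge\sqrt{\mu_*}$ and $t=\max_{l\ne k}|\rho_l(v)|/a\le1/2$. Then
$$\mathbb E\Psi(v)=\kappa\sum_l|\rho_l|^2\rho_lx_l.$$
Conditioning on the support gives $\mathbb E|vy^H|^6\le C(1+\kappa a^2)^2$. The scalar multiplying $y$ in $\Psi$ therefore has $L^2$ norm at most $\Gamma=C(1+\kappa a^2)$. By (17), it is $\prec\Gamma\theta^{-1/2}$.

Let $N=\Psi-\mathbb E\Psi$. Since $m_i\ge cM/\log^2K$, Lemma 3 gives, with high probability,
$$\|N\|\le C\Gamma\sqrt{K/m_i},\qquad\max_l|\rho_l(N)|\le\kappa a^3\Delta\log^CK.$$
The first bound has no logarithmic factor, by (19) with $L=I$.

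The new value of $t$ is at most $t^3+\Delta\log^CK$, and the phase of $\rho_k$ changes by at most $\Delta\log^CK$. Moreover,
$$\frac{\|\Psi-\kappa a^2\rho_kx_k\|}{\kappa a^3}\le\frac{t^2}a+C\sqrt{\frac K{m_i}}\Big(\frac1{\kappa a^3}+\frac1a\Big). \tag{24}$$
Starting from (23), the successive overlaps satisfy
$$a_i\ge c\min\big\{1,\ K^{\varepsilon/4}a_{i-1},\ 2^{-i/2}a_{i-1}^3/\mu_*\big\},$$
where $c$ does not depend on $A$ or $r$.

Choose $A$ large. While the third term is the minimum, $a_i^2/\mu_*$ at least squares at each step. The second term can be the minimum only $O(1)$ times before $a_i\ge c$. So $a_i\ge c$ after $\log_2\log K+O(1)$ steps, and this persists.

One further use of (24), with the accumulated phase error, gives $\|v-x_k\|\le\Delta\log^CK\le K^{-\varepsilon/5}$. A union bound over users and steps completes the proof. ∎

### E. Proof of Proposition 1

Use half of the rows. For a unit vector $v$, put $z=vy^H$. Then
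$$\mathbb E|z|^4-2(\mathbb E|z|^2)^2=\kappa\sum_l|\rho_l(v)|^4.$$
Let $L=\theta^{-1}\log^CK$, and define the score of $v$ as
$$\kappa^{-1}\Big[\operatorname{avg}\min(|z|^2,L)^2-2\big(\operatorname{avg}|z|^2\big)^2\Big].$$
By (17), the bias caused by truncation is $o(1)$.

The function $x\mapsto\kappa^{-1}\min(x,L)^2$ has Lipschitz constant $O(\log^CK)$. Symmetrization and the contraction principle [22, Theorem 4.12] bound the uniform deviation of the first average by this constant times the norm of a Rademacher average of the matrices $y^Hy$. Rosenthal's inequality bounds that norm, and the error of the sample covariance, by $\prec\sqrt{K/M}$. With high probability, all scores are thus within $0.001$ of $\sum_l|\rho_l(v)|^4$.

Search a $10^{-4}$-net of the sphere, and keep the points with score at least $0.997$. Each kept point has $|\rho_l|^2\ge0.996$ for some $l$, and every user has such a point. A maximal subfamily with pairwise inner products at most $1/2$ in modulus has exactly one point per user.

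Refine these points by Step 4 of Algorithm 1. By part 6 of Appendix D, each result $v$ is within $\Delta\log^CK$ of $e^{\mathrm i\varphi}x_k$ for some $k$ and $\varphi$. Compute $\Psi(v)$ once more on $\lfloor M/8\rfloor$ fresh pairs. By (18), for every $j$,
$$\frac{\Psi(v)[P_{j,:},0]^H}{\kappa\varrho\mu}=e^{\mathrm i\varphi}\,\frac{\Pi_{kj}}\mu+O(\Delta\log^CK).$$
Since $|\Pi_{kj}|\le\mu/2$ for $j\ne k$, the largest modulus identifies $k$, and its argument gives $\varphi$. ∎
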